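\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{The Value of Look-Ahead in Row-Constrained Synthesis of Random DNA Strands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In row-constrained DNA synthesis, $k$ strands share a periodic synthesis sequence and only one of them may grow in each cycle. Moav, Gabrys, and Yaakobi showed that one symbol of look-ahead shortens the synthesis of two binary strands. We ask how much can be gained from $\ell$ symbols. Consider independent uniform strands of length $L\to\infty$ over a fixed alphabet of size $q$. Write the optimal expected completion time as $(k+\theta)L+o(L)$, and let $w=\ell+1$. We prove that $\theta$ has order $\max\{1/w,\,1/\sqrt{w\ln k}\}$ for all $k\ge2$ and $w\le\exp(k^{1/80})$, and that the lower bound holds for every $w$. As $k\to\infty$, we also obtain leading constants. For every fixed $q$ and $w\le\log_qk$, we have $\theta\sim(q-1)/(2w)$. In the binary case, we give an explicit asymptotic formula for all $w\le\exp(k^{o(1)})$, which becomes $\theta\sim1/\sqrt{8w\ln k}$ when $w/\ln k\to\infty$. Finally, for two binary strands and one symbol of look-ahead, we show that the known completion time $7L/3$ is optimal up to an additive constant.
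\end{abstract}

\section{Introduction}
Writing is a major expense in DNA-based data storage, and its cost grows with the number of cycles that the synthesizer runs. An array-based machine offers one nucleotide per cycle, in a fixed order, and a strand can grow only when the offered nucleotide is the one it needs next~\cite{Lenz,Batch}. To account for interference between neighboring sites, Moav, Gabrys, and Yaakobi~\cite{Complex,MGY} added the requirement that no two strands of a row grow in the same cycle. The strands of a row then compete for cycles, and a scheduler must choose among them.

The analysis in~\cite{MGY} treats a row of two random strands of length $L$ over an alphabet of size $q$. If the scheduler sees only the next symbol of each strand, the optimal expected completion time is $(q+3)L/2+O_q(1)$. For $q=2$, one more visible symbol per strand lowers this from $5L/2$ to $7L/3$, while full knowledge of the strands cannot lower it below $2.03L-o(L)$. Thus look-ahead helps. However, the lower bounds of~\cite{MGY} do not distinguish one symbol of look-ahead from unlimited look-ahead, and longer rows are left there for future work.

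In this work, we study the trade-off between look-ahead and completion time for a row of $k$ independent uniform strands. Such a row needs at least $kL$ cycles. We call the optimal number of additional cycles, divided by $L$ and taken as $L\to\infty$, the \emph{overhead} $\theta_q(k,\ell)$. Here $\ell$ is the look-ahead, so the scheduler sees a window of $w=\ell+1$ symbols in each strand.

Our main result is that the trade-off has two regimes, which meet when $w$ is logarithmic in $k$. For binary strands, as $k\to\infty$ with $w\le\exp(k^{o(1)})$,
\begin{equation}\label{eq:intro}
\theta_2(k,\ell)=\frac{1+o(1)}{2M},\qquad
M=\begin{cases}
w, & w\le\log_2k,\\[2pt]
w\left(1-2h^{-1}\!\left(1-\frac{\log_2k}{w}\right)\right), & w>\log_2k,
\end{cases}
\end{equation}
where $h^{-1}\colon[0,1]\to[0,1/2]$ is the inverse of the binary entropy function. For short windows, doubling $w$ halves the overhead. When $w/\ln k\to\infty$, we have $M\sim\sqrt{2w\ln k}$, and halving the overhead requires a window four times as long. For every fixed $q$, we obtain the leading constant when $w\le\log_qk$. In the rest of the range $w\le\exp(k^{o(1)})$, we determine it within a factor of $q-1$.

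The explanation is that the $k$ windows act together as a buffer. The machine offers all symbols equally often, whereas the demand of the strands fluctuates. The difference accumulates in the windows, and a cycle is lost when they can hold no more of it. A short window can be filled with copies of a single symbol. A long window can usefully hold only a surplus that has probability about $1/k$ or more, because rarer surpluses take too long to find.

The paper is organized as follows. Section~\ref{sec:def} defines the model, states the problem, and reviews related work. Section~\ref{sec:upper} constructs a policy that parks strands in front of unbalanced windows and releases them when their symbols are needed. Section~\ref{sec:lower} proves lower bounds for all policies with a given look-ahead, including the optimality of $7L/3$ for two binary strands with $\ell=1$. Section~\ref{sec:law} combines the bounds. Deferred proofs are in the Appendix, and Table~\ref{tab:summary} lists the results with their ranges of validity.

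\begin{table}[t]
\centering
\caption{The overhead for $k$ independent uniform strands, with $q$ fixed and $w=\ell+1$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Setting} & \textbf{Window} & \textbf{Result for $\theta_q(k,\ell)$} & \textbf{Proof}\\ \hline
General $q$, $k\ge2$ & every $w$ & $\ge(q-1)/(2w)$ & Theorem~\ref{thm:general}\\ \hline
General $q$, $k\ge2$ & every $w$ & $\Omega_q(1/\sqrt{w\ln k})$ & Corollary~\ref{cor:law}(a)\\ \hline
General $q$, $k\ge2$ & $w\le\exp(k^{1/80})$ & $\Theta_q(\max\{1/w,1/\sqrt{w\ln k}\})$ & Corollary~\ref{cor:law}(a)\\ \hline
General $q$, $k\to\infty$ & $w\le\log_qk$ & $\sim(q-1)/(2w)$ & Corollary~\ref{cor:law}(b)\\ \hline
Binary, $k\to\infty$ & $w\le\exp(k^{o(1)})$ & Equation~\eqref{eq:intro} & Corollary~\ref{cor:law}(c)\\ \hline
Binary, $k=2$ & $w=2$ & $=1/3$ & Theorem~\ref{thm:two} and \cite[Thm.~2]{MGY}\\ \hline
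\end{tabular}
\end{table}

\section{Definitions and Problem Statement}\label{sec:def}

\subsection{Definitions and Preliminaries}
Let $\Sigma_q=\{0,\ldots,q-1\}$ with $q\ge2$. A row consists of $k\ge2$ strands, drawn independently and uniformly from $\Sigma_q^L$. In time slot $t=0,1,\ldots$, the machine emits $r_t=t\bmod q$. A \emph{period} consists of $q$ consecutive slots that emit $0,1,\ldots,q-1$. The \emph{head} of a strand is its first symbol that has not been synthesized. In each slot, the scheduler either \emph{advances} one strand whose head is $r_t$, which synthesizes that symbol, or is \emph{idle}. The completion time $T_\Pi$ of a policy $\Pi$ is the number of slots it uses to finish all strands. It equals $kL$ plus the number of idle slots.

\begin{definition}
The \emph{$w$-window} of a strand consists of its first $w$ symbols that have not been synthesized. A policy has \emph{look-ahead $\ell$} if each action depends only on $L$, the past, the current $(\ell+1)$-windows, and independent randomness. The class of these policies is denoted by $\cP_\ell$.
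\end{definition}

Throughout, $w=\ell+1$. Policies may use unlimited memory and computation, and may idle when an advance is possible. In the lower bounds, we extend each strand by independent uniform symbols that are never synthesized, so that windows always have full length.

\begin{example}
Let $q=2$, $\bfx=(0,0,1)$, and $\bfy=(0,1,1)$. Advancing the strands in the order $\bfy,\bfy,\bfx,\bfy,\bfx,\bfx$ leaves no slot idle. If $\bfx$ advances in slot $0$, then slot $1$ must be idle. The two heads are equal in slot $0$, so look-ahead is needed to tell these choices apart.
\end{example}

We describe a word by how far its symbol counts are from uniform. Let $V$ be the space of vectors $z=(z(c))_{c\in\Sigma_q}$ whose coordinates sum to zero. Let $e_c$ be the $c$-th unit vector and $v_c=e_c-\frac1q(1,\ldots,1)\in V$. Then $\|v_c\|_2^2=(q-1)/q$, and $\langle z,v_c\rangle=z(c)$ for $z\in V$.

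\begin{definition}
The \emph{excess} of a word $\bfu=(u_1,\ldots,u_m)$ is $S(\bfu)=\sum_iv_{u_i}$. Its $c$-th coordinate is the number of occurrences of $c$ in $\bfu$, minus $m/q$.
\end{definition}

The next two quantities measure the largest shortage and the largest surplus of a symbol that a window shows with probability roughly $1/k$.

\begin{definition}
For $-1\le s\le q-1$, let
$$\varphi(s)=\frac{1+s}{q}\ln(1+s)+\frac{q-1-s}{q}\ln\frac{q-1-s}{q-1}$$
be the relative entropy of $\mathrm{Bernoulli}((1+s)/q)$ with respect to $\mathrm{Bernoulli}(1/q)$. Define
\begin{align*}
M_-&=\max\{M\in[0,w]\colon w\,\varphi(-M/w)\le\ln k\},\\
M_+&=\max\{M\in[0,w]\colon w\,\varphi((q-1)M/w)\le\ln k\}.
\end{align*}
\end{definition}

The function $\varphi$ is convex, with $\varphi(0)=\varphi'(0)=0$. The following estimates are verified in the Appendix.

\begin{claim}\label{cl:M}
Both $M_-$ and $M_+$ lie between $\min\{w,\sqrt{w\ln k/(q-1)}\}$ and $\min\{w,q\sqrt{w\ln k}\}$. Moreover, $M_-\le(q-1)M_+$, with equality for $q=2$. If $w\le\log_qk$, then $M_-=M_+=w$.
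\end{claim}

We use two standard tail bounds~\cite{Hoeffding}. The Chernoff bound states that $\Pr(\mathrm{Bin}(w,1/q)\le(1-s)w/q)\le e^{-w\varphi(-s)}$ for $0\le s\le1$. Hoeffding's inequality, in its maximal form, states that independent centered variables $\zeta_1,\ldots,\zeta_m$, each confined to an interval of length $\lambda$, satisfy
$$\Pr\Big(\max_{i\le m}|\zeta_1+\cdots+\zeta_i|>a\Big)\le2e^{-2a^2/(m\lambda^2)}.$$

Both the upper and the lower bounds rely on the next lemma. It says that a buffer of capacity $K$ loses about $(q-1)/(2K)$ slots per advance.

\begin{lemma}\label{lem:drift}
Consider a schedule on the slots $0\le t<T$, where $T$ is a stopping time of a filtration $(\cF_t)$ with $\E[T]<\infty$, and the action in slot $t$ is $\cF_t$-measurable. Let $A$ and $I$ be its numbers of advances and idle slots. Let $K\ge1$, and let $X_t\in V$ be an adapted process with $X_t(c)\ge-K/q$ for all $t\le T$ and all $c$. Suppose that $X_{t+1}=X_t$ in idle slots, and that otherwise
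$$X_{t+1}=X_t-v_{r_t}+v_{\xi_t}+\Delta_t,$$
where $\xi_t$ is $\cF_{t+1}$-measurable and uniform on $\Sigma_q$ given $\cF_t$. Set $\Delta_t=0$ in idle slots and $C_q=q(q+1)^2$. Then
\begin{equation}\label{eq:driftlow}
\E[I]\ge\frac{q-1}{2K}\E[A]-C_q\Big(K+\E\sum_{t<T}\|\Delta_t\|_2\Big).
\end{equation}
If all $\Delta_t$ vanish and $X_t(r_t)=-K/q$ in every idle slot, then also
\begin{equation}\label{eq:driftup}
\E[I]\le\frac{q-1}{2K}\E[A]+C_qK.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define $\psi_r\in V$ by $\psi_r(c)=\frac1q\big(((c-r)\bmod q)-\frac{q-1}2\big)$. Then $\psi_{r+1}-\psi_r=v_r$, with indices modulo $q$, and $\psi_r(r)=-\frac{q-1}{2q}$. Put $Z_t=X_t+\psi_{r_t}$. The vector $X_t$ lies in the simplex with vertices $Kv_c$, so $\|X_t\|_2\le K$. Since $\|\psi_r\|_2\le\sqrt q/2$, both $Z_t$ and $Z_t+v_c$ have norm at most $K+q$.

In an idle slot, $Z_{t+1}=Z_t+v_{r_t}$, and therefore
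$$\|Z_{t+1}\|_2^2-\|Z_t\|_2^2=2Z_t(r_t)+\tfrac{q-1}q=2X_t(r_t).$$
In any other slot, $Z_{t+1}=Z_t+v_{\xi_t}+\Delta_t$, and therefore
$$\Big|\,\|Z_{t+1}\|_2^2-\|Z_t\|_2^2-2Z_t(\xi_t)-\tfrac{q-1}q\Big|\le2(K+q)\|\Delta_t\|_2.$$
The terms $Z_t(\xi_t)$ are bounded, and they have conditional mean zero because $Z_t\in V$. Summing over $t<T$ and applying optional stopping gives
$$\Big|\tfrac{q-1}q\E[A]+2\,\E\sum_{t<T\text{ idle}}X_t(r_t)\Big|\le(K+q)^2+2(K+q)\,\E\sum_{t<T}\|\Delta_t\|_2.$$
Multiply by $q/(2K)$ and use $K+q\le(q+1)K$. The bound $X_t(r_t)\ge-K/q$ yields~\eqref{eq:driftlow}, and equality in it yields~\eqref{eq:driftup}.
\end{IEEEproof}

\subsection{Problem Statement}
Let $T_\ell(k,L)=\inf_{\Pi\in\cP_\ell}\E[T_\Pi]$. One may run a policy, wait for a new period, and then run a second policy on the symbols or strands that remain. Hence $T_\ell(k,L)+q$ is subadditive in $L$ and in $k$. By Fekete's lemma, the \emph{overhead}
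$$\theta_q(k,\ell)=\lim_{L\to\infty}\frac{T_\ell(k,L)}L-k$$
exists, and for every positive integer $j$,
\begin{equation}\label{eq:subadd}
\theta_q(jk,\ell)\le j\,\theta_q(k,\ell).
\end{equation}
Synthesizing one symbol at a time shows that $\theta_q(k,\ell)\le(q-1)k$.

\begin{problem}\label{prob}
Determine how $\theta_q(k,\ell)$ depends on the look-ahead $\ell$ and on the number of strands $k$.
\end{problem}

The limit in $L$ is always taken first. All later asymptotic statements about $\theta_q(k,\ell)$ keep $q$ fixed.

\subsection{Previous Work}
Coding to reduce the number of synthesis cycles was studied in~\cite{Lenz}, and partitioning strands into batches in~\cite{Batch}. In both settings, any number of strands may advance together. The row constraint was proposed in~\cite{Complex}, along with a dynamic program for known strands.

The closest work is~\cite{MGY}, from which we take the model and the notion of look-ahead. In our notation, its Theorems~1 and~4 give $\theta_q(2,0)=(q-1)/2$. Its Theorem~2 gives a policy $\mathrm{LF}_1\in\cP_1$ for two binary strands with $\E[T_{\mathrm{LF}_1}]=7L/3+O(1)$. Its offline bounds imply, for every $\ell$, that $\theta_q(2,\ell)\ge0.03$ when $q\in\{2,3\}$ and $\theta_q(2,\ell)\ge(q-3)/2$ when $q\ge4$. We know of no published lower bound that uses the size of a positive look-ahead.

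Look-ahead windows have also been studied in queueing theory. Spencer, Sudan, and Xu~\cite{SSX} showed that a logarithmic window keeps the delay bounded in a heavy-traffic admission control problem, and Xu~\cite{Xu} proved a corresponding lower bound on the window. There the window moves with time. In our problem, the scheduler decides which of $k$ windows moves, and this choice produces the factor $\sqrt{\ln k}$.

Several of our tools come from the same field. Lemma~\ref{lem:drift} is a quadratic drift argument of the kind developed in~\cite{ES}. Comparing a system with a single pooled buffer is the idea behind resource pooling~\cite{HL}. Freezing a target for the duration of a round is borrowed from discrete-review policies~\cite{Harrison}. We use these ideas, but no theorem from these papers.

\section{Upper Bound on Expected Synthesis Time}\label{sec:upper}
In this section, we construct a policy that proves the following theorem.

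\begin{theorem}\label{thm:upper}
For every $q\ge2$ and $0<\varepsilon\le1/2$, there is $k_0$ such that, for all $k\ge k_0$ and $w\le\exp(k^{\varepsilon/40})$,
$$\theta_q(k,\ell)\le\frac{q-1}{2(1-\varepsilon)^3M_+}.$$
\end{theorem}

We first describe the idea. A small group of strands is scheduled without look-ahead. Almost every other strand is parked in front of a window with a large surplus of one symbol. When the small group runs short of heads equal to $c$, we release a strand whose window is rich in $c$. It advances until its window is rich in a symbol of which the group has too many.

\begin{example}
Let $q=2$ and $w=3$, and suppose that a strand continues with $(0,0,0,1,0,1,1,1)$. Five advances change its window from $000$ to $111$. The strand has used three more slots emitting $0$ than the number of new zeros it has revealed, and three fewer slots emitting $1$ than the number of new ones.
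\end{example}

The parked strands imitate a buffer of capacity close to $kM_+$. However, a long window changes too slowly to protect the small group. We therefore insert intermediate levels with geometrically increasing window lengths. Each level absorbs the fluctuations that are too fast for the levels above it.

In this section, $k$ is sufficiently large in terms of $q$ and $\varepsilon$. Asymptotic notation refers to $k\to\infty$, uniformly in $w\le\exp(k^{\varepsilon/40})$. The strands are infinite until the last step of the proof.

\subsection{Levels and Markers}
Set
$$\eta=\frac{\varepsilon}{2q},\qquad B=\lceil k^{\varepsilon/40}\rceil,\qquad\rho=\lceil k^{1-\varepsilon/2}\rceil.$$
Then $\rho\ge B^{12}$ and $B^{19}\rho=o(k)$. Let $J$ be the least positive integer with $w\le B^{12J}$. Since $\ln w\le B$, we have $J\le B$.

The strands are assigned to levels $0,\ldots,J$. Level $j$ has $n_j$ strands, and the policy inspects only their $w_j$-windows. For $0\le j<J$, let
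$$w_j=B^{12j},\qquad M_j=B^{6j},\qquad\rho_j=1,\qquad n_j=qB^{18}\rho.$$
For the top level, let $w_J=w$ and $\rho_J=\rho$, and let $n_J$ be the largest multiple of $q$ not exceeding $k-JqB^{18}\rho$. Thus $n_J=k-o(k)$, fewer than $q$ strands are unassigned, and $w_j\le w$ for all $j$. Finally, let
$$M_J=\begin{cases}M_+, & w\le\frac12\log_qk,\\ (1-\varepsilon)M_+, & \text{otherwise}.\end{cases}$$
By Claim~\ref{cl:M}, every level satisfies
\begin{equation}\label{eq:Mj}
\tfrac12\sqrt{w_j}\le M_j\le B\sqrt{w_j}.
\end{equation}

\begin{definition}
A \emph{$c$-marker} of level $j$ is a word $\bfu\in\Sigma_q^{w_j}$ with $\|S(\bfu)-M_jv_c\|_1\le\eta M_j$.
\end{definition}

The only $c$-marker of level $0$ is the symbol $c$.

\begin{claim}\label{cl:marker}
There is $p>0$, depending only on $q$ and $\varepsilon$, such that for all $j$ and $c$, a uniform word of length $w_j$ is a $c$-marker of level $j$ with probability at least $p/\rho_j$.
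\end{claim}

For the intermediate levels, this follows from the central limit theorem. For the top level, it follows from a change of measure and the definition of $M_+$. The proof is in the Appendix.

Each level has a search length $G_j$, a tick length $g_j$, a round length $\tau_j$, and a tolerance $\omega_j$, given by
$$G_j=B^2\rho_jw_j,\qquad g_j=B^2G_j,\qquad\tau_j=B^{12}\rho_jg_j,\qquad\omega_j=B^3\sqrt{\tau_j}=B^{11}\rho_j\sqrt{w_j}.$$
Let $K$ be the largest multiple of $q$ not exceeding $(1-\varepsilon)n_JM_J$, and let $H=(kw)^4$. Note that $G_j\le kw$ and $K\le kw$. For $1\le j\le J$, the parameters satisfy
\begin{align}
&\tau_j\le g_i\quad\text{for }j<i\le J,\label{eq:R1}\\
&2qM_j\le\omega_j\quad\text{and}\quad2\omega_j\le(\tau_j/g_j)M_j,\label{eq:R2}\\
&4\omega_j\le n_{j-1}M_{j-1}/(2q),\label{eq:R3}\\
&3qB\sqrt{\tau_J}<K.\label{eq:R4}
\end{align}
For~\eqref{eq:R1}, use $\tau_j=B^{16}w_j$ and $\rho_iw_i\ge B^{12}w_j$. Inequalities~\eqref{eq:R2} follow from~\eqref{eq:Mj}. For~\eqref{eq:R3}, use $\sqrt{w_j}\le B^6M_{j-1}$, which gives $\omega_j\le B^{17}\rho M_{j-1}$. In~\eqref{eq:R4}, the left side is $3qB^9\rho\sqrt w=o(k\sqrt w)$, while $K\ge k\sqrt w/5$.

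\subsection{The Parking Policy}
The policy works in \emph{epochs}, each of which has three phases.

\emph{1) Parking.} In each level $j$, give each label $c\in\Sigma_q$ to exactly $n_j/q$ strands. One strand at a time, advance each labeled strand until its window is a marker for its label. Then wait for a new period.

\emph{2) Main phase.} This phase has $H$ slots, which we number from $0$. Let $Y^j_t$ be the total excess of the windows of level $j$ at the start of slot $t$, minus its value at $t=0$. Let
$$X^j_t=Y^0_t+\cdots+Y^j_t.$$
Each level $j\ge1$ divides time into \emph{rounds} of $\tau_j$ slots, and each round into \emph{ticks} of $g_j$ slots. At the start of a round, it records the current value of $X^j$ as its \emph{target}. At the start of each tick, it computes
$$D=\text{target}-Y^j_t.$$
If $\|D\|_1>2qM_j$, it chooses $c$ minimizing $D(c)$ and $c'$ maximizing $D(c')$, selects one of its strands with label $c$, and changes that label to $c'$. The selected strand is \emph{active} until its window is a $c'$-marker.

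The action in slot $t$ is given by the first applicable rule below.
\begin{enumerate}
\item[(i)] If $X^J_t(r_t)=-K/q$, stay idle.
\item[(ii)] If level $1+(\lfloor t/q\rfloor\bmod J)$ has an active strand with head $r_t$, advance it.
\item[(iii)] Advance a strand of level $0$ with head $r_t$.
\end{enumerate}

\emph{3) Clearing.} One strand at a time, advance each of the $k$ strands $w$ times, inspecting only the symbols being synthesized. Then wait for a new period.

The epoch \emph{aborts}, and moves directly to the clearing phase, in any of the following cases:
\begin{itemize}
\item Parking a strand of level $j$ has not succeeded after $G_j$ advances.
\item A strand is still active at the end of the tick in which it was selected.
\item No strand has the label required at the start of a tick, or the head required by rule (iii).
\end{itemize}
An epoch reads at most $2H$ symbols of each strand. The clearing phase synthesizes every symbol that has been inspected, so the next epoch starts with fresh uniform strands.

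Each advance in the main phase removes $r_t$ from a window and reveals a symbol $\xi$ that has not been inspected. It therefore changes $X^J$ by $e_\xi-e_{r_t}$. Thus $X^J$ has integer coordinates, and rule (i) guarantees that
\begin{equation}\label{eq:top}
X^J_t(c)\ge-K/q\quad\text{for all }t\text{ and }c.
\end{equation}

\subsection{Analysis of an Epoch}
List the symbols revealed in the main phase in order, and pad the list to length $H$ with independent uniform symbols. The resulting word is uniform on $\Sigma_q^H$. Let $\cG$ be the event that the following two conditions hold, where positions are counted from the start of the epoch.
\begin{enumerate}
\item[(G1)] Every factor $\bfu$ of this word, or of the first $2H$ symbols of any strand, satisfies $\|S(\bfu)\|_1\le B\sqrt{|\bfu|}$.
\item[(G2)] For every $j$ and $c$, from each of the first $2H$ positions of each strand of level $j$, the window becomes a $c$-marker within $G_j$ advances.
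\end{enumerate}
By Hoeffding's inequality, a given factor violates (G1) with probability at most $2qe^{-2B^2/q^2}$. A stretch of $G_j$ symbols contains $B^2\rho_j$ disjoint windows. By Claim~\ref{cl:marker}, a given instance of (G2) therefore fails with probability at most $e^{-pB^2}$. There are $O(kH^2)=e^{O(B)}$ conditions in total, so
\begin{equation}\label{eq:good}
\Pr(\cG)=1-o(1).
\end{equation}

We show that the epoch does not abort on $\cG$. Parking succeeds by (G2). The next three claims assume $\cG$ and concern the main phase up to and including the moment at which it ends or aborts. The first says that idle slots do not come in large bursts.

\begin{claim}\label{cl:idle}
An interval of $\tau$ slots, where $1\le\tau\le\tau_J$, contains at most $3q^2B\sqrt\tau$ idle slots. Over this interval, $X^J$ changes by at most $7q^2B\sqrt\tau$ in the norm $\|\cdot\|_1$.
\end{claim}

The idea is that in so short an interval, at least one symbol never causes an idle slot. The idle slots of the other symbols are then controlled by (G1). The second claim says that every search ends on time and that each level moves slowly.

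\begin{claim}\label{cl:tick}
Let $1\le j\le J$. No strand of level $j$ is active at the end of a tick. Over an interval of $\tau\le g_j$ slots, $Y^j$ changes by at most $4B\sqrt\tau$ in the norm $\|\cdot\|_1$.
\end{claim}

Here the idea is that rule (ii) gives level $j$ priority in one of every $J$ periods, and few of these periods contain an idle slot. Both claims are proved in the Appendix. They imply that each level keeps the levels below it nearly balanced.

\begin{claim}\label{cl:track}
For $1\le j\le J$, we have $\|X^{j-1}_t\|_1\le4\omega_j$ at all times.
\end{claim}
\begin{IEEEproof}
Write $X^j=X^J-\sum_{i>j}Y^i$. By Claims~\ref{cl:idle} and~\ref{cl:tick} and by~\eqref{eq:R1}, the change in $X^j$ over at most $\tau_j$ slots has norm at most $(7q^2+4J)B\sqrt{\tau_j}\le\omega_j$. Hence $X^j$ stays within $\omega_j$ of the target throughout a round.

Next, consider a tick in which a strand is selected. Since $D\in V$ and $\|D\|_1>2qM_j$, we have $D(c)<-M_j$ and $D(c')>M_j$. By the end of the tick, the window of the strand has changed from a $c$-marker to a $c'$-marker. Thus $Y^j$ has changed by $M_j(e_{c'}-e_c)$, plus an error of norm at most $2\eta M_j$. It follows that $\|D\|_1$ has decreased by at least $2M_j-2\eta M_j\ge M_j$. In a tick with no selection, $D$ does not change.

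We now show by induction that $\|X^j-Y^j\|_1\le2\omega_j$ at the start of every round. This holds at time $0$. Suppose that it holds at the start of a round. Then $\|D\|_1\le2\omega_j$ at the start of every tick of this round. Within a tick, $Y^j$ moves by at most $4B\sqrt{g_j}\le\omega_j$. Therefore, throughout the round,
$$\|X^{j-1}\|_1=\|X^j-Y^j\|_1\le4\omega_j.$$
The round has $\tau_j/g_j$ ticks. By~\eqref{eq:R2}, it ends with $Y^j$ within $2qM_j\le\omega_j$ of the target. Hence $\|X^j-Y^j\|_1\le2\omega_j$ at the start of the next round.
\end{IEEEproof}

\begin{lemma}\label{lem:noabort}
On the event $\cG$, the epoch does not abort.
\end{lemma}
\begin{IEEEproof}
By (G2) and Claim~\ref{cl:tick}, it remains to show that the required strands exist. For all $0\le j\le J$ and all $c$,
\begin{equation}\label{eq:inside}
X^j_t(c)\ge-(1-\varepsilon)n_jM_j/q.
\end{equation}
For $j=J$, this follows from~\eqref{eq:top}. For $j<J$, it follows from Claim~\ref{cl:track}, \eqref{eq:R3}, and $\varepsilon\le1/2$.

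The number of strands of level $0$ with head $c$ is $n_0/q+X^0_t(c)$, which is positive by~\eqref{eq:inside}. Thus rule (iii) can always be applied.

Suppose that level $j\ge1$ needs a strand with label $c$ and has none. Every window of this level is then a marker for another symbol, so the $c$-th coordinate of its excess is at most $-M_j/q+\eta M_j$. At time $0$, the labels were equally distributed, so the total excess had $c$-th coordinate at least $-\eta n_jM_j$. Therefore,
$$Y^j_t(c)\le-n_jM_j/q+2\eta n_jM_j=-(1-\varepsilon)n_jM_j/q.$$
The target satisfies~\eqref{eq:inside}, so $D(c)\ge0$. This contradicts $D(c)<-M_j$.
\end{IEEEproof}

We can now prove the upper bound.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $A$ and $I$ count the advances and idle slots of an epoch, and let $A'$ and $I'$ count those of its main phase. Apply~\eqref{eq:driftup} to $X^J$, with the filtration generated by the inspected symbols. This gives
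$$\E[I']\le\frac{q-1}{2K}\E[A']+C_qK.$$
By~\eqref{eq:good} and Lemma~\ref{lem:noabort}, $\E[A']+\E[I']\ge H/2$. The two inequalities imply $\E[A]\ge\E[A']\ge H/8$. The parking and clearing phases take $O(k^2w)$ slots. Since $K\le kw$ and $H=(kw)^4$,
\begin{equation}\label{eq:ratio}
\frac{\E[I]}{\E[A]}\le\frac{q-1}{2K}+O\Big(\frac{k^2w}H\Big)=(1+o(1))\frac{q-1}{2K}.
\end{equation}

It remains to make all strands finish at about the same time. Fix $k$ and $w$, and let $L\to\infty$. A \emph{sweep} consists of $k$ epochs in which the roles of the strands are shifted cyclically, so that each strand takes each role once. On infinite strands, sweeps are i.i.d. A sweep has $k\E[I]$ idle slots in expectation. It advances each strand $\E[A]$ times in expectation and reads at most $2kH$ of its symbols.

For strands of length $L$, run $\lfloor L/\E[A]-L^{2/3}\rfloor$ sweeps, stopping early if a strand has fewer than $2kH$ symbols left before a sweep. Then synthesize the remaining symbols one at a time, using at most $q$ slots for each. By Chebyshev's inequality, with probability tending to one there is no early stop and $O(L^{2/3})$ symbols remain. The expected number of idle slots is thus at most $Lk\E[I]/\E[A]+o(L)$. Hence $\theta_q(k,\ell)\le k\E[I]/\E[A]$.

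Finally, $K\ge(1-o(1))(1-\varepsilon)^2kM_+$ as $k\to\infty$, and the theorem follows from~\eqref{eq:ratio}.
\end{IEEEproof}

\section{Lower Bounds on Expected Synthesis Time}\label{sec:lower}
We now consider an arbitrary policy $\Pi\in\cP_\ell$, and we may assume that $\E[T_\Pi]<\infty$. Let $\cF_t$ be generated by the randomness of the policy and by all symbols that have entered a window by the start of slot $t$. The symbol revealed by an advance in slot $t$ is uniform given $\cF_t$.

\subsection{General Case}
The first bound uses only the fact that the windows contain $kw$ symbols.

\begin{theorem}\label{thm:general}
For all $q$, $k$, $\ell$, and $L$, every $\Pi\in\cP_\ell$ satisfies
$$\E[T_\Pi]\ge\Big(k+\frac{q-1}{2w}\Big)L-C_qkw.$$
\end{theorem}
\begin{IEEEproof}
Let $X_t$ be the total excess of the $k$ windows. Its coordinates are at least $-kw/q$. Apply~\eqref{eq:driftlow} with $K=kw$, $A=kL$, and $\Delta_t=0$.
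\end{IEEEproof}

For $k=2$ and $\ell=0$, this recovers \cite[Thm.~4]{MGY}. For two binary strands, it is stronger than the offline bound $2.03L$ whenever $\ell\le15$.

\subsection{Long Windows}
When $w$ is much larger than $\ln k$, most of the capacity $kw$ cannot be used.

\begin{theorem}\label{thm:long}
For every $q\ge2$ and $0<\varepsilon\le1/2$, there is $k_0$ such that, for all $k\ge k_0$ and all $\ell\ge0$,
$$\theta_q(k,\ell)\ge\frac{q-1}{2(1+3\varepsilon)M_-}.$$
\end{theorem}

The difficulty is that a policy can stop a strand at an extremely unbalanced window and keep it there for a long time. We therefore cannot assume that the current windows are typical. However, every policy passes through each position of each strand exactly once. We modify the excess at the atypical positions and charge for the changes in this modification. The total charge then depends on the strands alone.

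\begin{lemma}\label{lem:correct}
Fix $q$ and $0<\varepsilon\le1/2$, let $k$ be sufficiently large, and suppose that $M_-<w$. For an infinite uniform sequence $\bfx$, let $S_n=S(x_{n+1},\ldots,x_{n+w})$. There are vectors $U_n\in V$, with $U_n$ determined by $x_1,\ldots,x_{n+w}$, such that
\begin{equation}\label{eq:floor}
S_n(c)+U_n(c)\ge-(1+2\varepsilon)M_-/q\quad\text{for all }n\ge0\text{ and all }c,
\end{equation}
and
\begin{equation}\label{eq:variation}
\limsup_{L\to\infty}\frac1L\,\E\sum_{n<L}\|U_{n+1}-U_n\|_2\le\frac{C\ln k}{k^{1+\varepsilon/2}M_-},
\end{equation}
where $C$ depends only on $q$ and $\varepsilon$.
\end{lemma}

The idea is to take $U_n=0$ at typical positions and $U_n\approx-S_n$ elsewhere. We update $U_n$ only at the start of a block of positions, or when $S_n$ has moved by a fixed fraction of $M_-$. This keeps the bound valid for arbitrarily long windows. The full proof is in the Appendix.

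\begin{IEEEproof}[Proof of Theorem~\ref{thm:long}]
If $M_-=w$, use Theorem~\ref{thm:general}. Otherwise, apply Lemma~\ref{lem:correct} to every strand. Let $X_t$ be the sum over the strands of $S_n+U_n$, where $n$ is the number of symbols of that strand synthesized before slot $t$. This process is adapted. By~\eqref{eq:floor}, it satisfies the assumptions of Lemma~\ref{lem:drift} with $K=(1+2\varepsilon)kM_-$, where $\Delta_t=U_{n+1}-U_n$ for the advancing strand.

Each strand contributes each of the increments with $0\le n<L$ exactly once. Hence~\eqref{eq:driftlow} and~\eqref{eq:variation} give
$$\theta_q(k,\ell)\ge\frac{q-1}{2(1+2\varepsilon)M_-}-\frac{C_qC\ln k}{k^{\varepsilon/2}M_-}.$$
The theorem follows because $k^{-\varepsilon/2}\ln k\to0$.
\end{IEEEproof}

\subsection{One-Symbol Look-Ahead for Two Binary Strands}
For $q=k=2$ and $\ell=1$, Theorem~\ref{thm:general} gives the coefficient $9/4$. A potential function that also records the order of the symbols gives the exact coefficient.

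\begin{theorem}\label{thm:two}
For two independent uniform binary strands of length $L$, every $\Pi\in\cP_1$ satisfies $\E[T_\Pi]\ge7L/3-3$. Consequently, the policy $\mathrm{LF}_1$ of~\cite{MGY} is optimal in $\cP_1$ up to an additive constant.
\end{theorem}
\begin{IEEEproof}
Describe each window relative to the emitted symbol, by adding $r_t$ modulo $2$ to both of its bits. Assign to the pair of relative windows $(u,u')$ the following symmetric potential $\Phi(u,u')$:
$$\begin{array}{c|rrrr}
 & 00 & 01 & 10 & 11\\ \hline
00 & 10 & 0 & 0 & -2\\
01 & 0 & -2 & -2 & 4\\
10 & 0 & -2 & 4 & 6\\
11 & -2 & 4 & 6 & 16
\end{array}$$
A relative window whose strand does not advance is complemented in the next slot. An idle slot complements both windows, and the table shows that this decreases $\Phi$ by at most $6$.

If a strand with relative window $00$ advances, its next relative window is uniform on $\{10,11\}$. When the other window is $00,01,10,11$, the expected next potential is $11,5,1,-1$, respectively. If a strand with relative window $01$ advances, its next relative window is uniform on $\{00,01\}$, and the corresponding values are $1,-1,-1,5$. Comparing with the first two rows, every advance increases $\Phi$ by at least $1$ in conditional expectation.

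The values of $\Phi$ lie in $[-2,16]$. If $I$ is the number of idle slots, optional stopping gives $2L-6\E[I]\le18$. Hence $\E[T_\Pi]=2L+\E[I]\ge7L/3-3$.
\end{IEEEproof}

\section{Optimal Overhead}\label{sec:law}
We now combine the bounds to address Problem~\ref{prob}.

\begin{corollary}\label{cor:law}
Fix $q\ge2$.
\begin{enumerate}
\item[(a)] For all $k\ge2$ and $w\le\exp(k^{1/80})$,
$$\theta_q(k,\ell)=\Theta_q\Big(\max\Big\{\frac1w,\frac1{\sqrt{w\ln k}}\Big\}\Big).$$
The lower bound holds for every $w$.
\item[(b)] If $k\to\infty$ and $w\le\exp(k^{o(1)})$, then
$$(1-o(1))\frac{q-1}{2M_-}\le\theta_q(k,\ell)\le(1+o(1))\frac{q-1}{2M_+},$$
and the two sides differ by a factor of at most $q-1+o(1)$. If $w\le\log_qk$, then $\theta_q(k,\ell)\sim(q-1)/(2w)$.
\item[(c)] If $q=2$, $k\to\infty$, and $w\le\exp(k^{o(1)})$, then~\eqref{eq:intro} holds. If in addition $w/\ln k\to\infty$, then $\theta_2(k,\ell)\sim1/\sqrt{8w\ln k}$.
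\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), take $\varepsilon=1/2$, and let the integer $k_0$ be large enough for Theorems~\ref{thm:upper} and~\ref{thm:long}. By~\eqref{eq:subadd}, Theorem~\ref{thm:long}, and Claim~\ref{cl:M},
$$\theta_q(k,\ell)\ge\frac{\theta_q(k_0k,\ell)}{k_0}\ge\frac{q-1}{5qk_0\sqrt{w\ln(k_0k)}}.$$
Together with Theorem~\ref{thm:general}, this proves the lower bound. For $k\ge k_0$, the upper bound follows from Theorem~\ref{thm:upper} and Claim~\ref{cl:M}. Only finitely many pairs $(k,w)$ in the stated range have $k<k_0$, and they are absorbed into the constant.

Part (b) follows from Theorems~\ref{thm:upper} and~\ref{thm:long}, since $\varepsilon$ is arbitrary, and from Claim~\ref{cl:M}.

For (c), note that $\varphi(s)=\big(1-h(\frac{1-s}2)\big)\ln2$ when $q=2$. Thus $M_-=M_+$ is the quantity $M$ in~\eqref{eq:intro}. If $w/\ln k\to\infty$, then $M/w\to0$, and $\varphi(s)\sim s^2/2$ gives $M\sim\sqrt{2w\ln k}$.
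\end{IEEEproof}

Some restriction on $w$ is necessary for the upper bound in (a), since $\theta_2(2,\ell)\ge0.03$ for every $\ell$ by \cite[Thm.~3]{MGY}. We have not optimized the exponent $1/80$ or the threshold $k_0$, which is very large in our construction. The leading constant for $q\ge3$ and windows much longer than $\log_qk$ remains open.

\appendix

\begin{IEEEproof}[Proof of Claim~\ref{cl:M}]
Pinsker's inequality and the bound of relative entropy by the $\chi^2$-divergence give
\begin{equation}\label{eq:phi}
2s^2/q^2\le\varphi(s)\le s^2/(q-1).
\end{equation}
Substituting these into the definitions of $M_-$ and $M_+$ proves the first assertion.

Next, $\varphi''(s)=1/((1+s)(q-1-s))$, and
$$(1+s)(q-1-s)-(1-s)(q-1+s)=2s(q-2).$$
Thus $\varphi''(s)\le\varphi''(-s)$ for $0\le s<1$. Integrating twice gives $\varphi(s)\le\varphi(-s)$ on $[0,1]$, with equality if $q=2$. Hence $M_-/(q-1)$ satisfies the constraint that defines $M_+$, and the two definitions coincide for $q=2$.

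The last assertion follows from $\varphi(q-1)=\ln q$ and $\varphi(-1)=\ln\frac q{q-1}\le\ln q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{cl:marker}]
For $j=0$, the probability is $1/q$. For $1\le j<J$, a word $\bfu$ is a $c$-marker when $S(\bfu)/\sqrt{w_j}$ is within distance $\eta$ of $v_c$. Here $w_j\ge B^{12}\to\infty$, and $S(\bfu)/\sqrt{w_j}$ converges in distribution to a Gaussian vector whose support is $V$. The probability is therefore bounded below by a positive constant.

Let $j=J$. If $w\le\frac12\log_qk$, then $M_J=w$. The constant word $(c,\ldots,c)$ is a marker, and it has probability $q^{-w}\ge k^{-1/2}\ge1/\rho$.

Otherwise, $M_J=(1-\varepsilon)M_+$, and Claim~\ref{cl:M} shows that $M_J/\sqrt w\to\infty$ uniformly. Let $\nu$ be the law of a word with $w$ independent symbols, each with distribution $\frac1q(1,\ldots,1)+\frac{M_J}wv_c$. Under $\nu$, the excess has mean $M_Jv_c$, and $\E_\nu\|S(\bfu)-M_Jv_c\|_1\le\sqrt{qw}$. By Markov's inequality, the set of $c$-markers has $\nu$-probability $\alpha=1-o(1)$.

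By convexity of $\varphi$, the relative entropy of $\nu$ with respect to the uniform law is
$$w\,\varphi((q-1)M_J/w)\le(1-\varepsilon)\ln k.$$
Let $\beta$ be the uniform probability of the set of $c$-markers. The data processing inequality gives $\alpha\ln(1/\beta)-\ln2\le(1-\varepsilon)\ln k$. For large $k$, this implies $\beta\ge k^{-1+\varepsilon/2}\ge1/\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{cl:idle}]
Let $Q_t(c)=X^J_t(c)+K/q$. These numbers are nonnegative and sum to $K$. Let the interval start at $t_0$, and put $\delta=B\sqrt\tau\ge1$. Let $I$ be the number of its idle slots, and let $I_c$ count those that emit $c$.

Suppose that $I_c>0$, and let $s$ be the last idle slot of the interval that emits $c$. Then $Q_s(c)=0$. In $[t_0,s)$, at most $(s-t_0)/q+1$ slots emit $c$, and $I_c-1$ of them are idle. Thus $c$ is synthesized at most $(s-t_0)/q+2-I_c$ times. There are at least $s-t_0-I$ advances in $[t_0,s)$, so by (G1), $c$ is revealed at least $(s-t_0-I)/q-\delta$ times. Since $Q_s(c)=0$, we obtain
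\begin{equation}\label{eq:Ic}
I_c+Q_{t_0}(c)\le I/q+\delta+2\le I/q+3\delta.
\end{equation}
If $I_c>0$ for all $c$, summing~\eqref{eq:Ic} gives $K\le3q\delta$, contrary to~\eqref{eq:R4}. Hence at most $q-1$ symbols have $I_c>0$. Summing over them gives $I\le(q-1)(I/q+3\delta)$, and so $I\le3q^2\delta$.

The change in $X^J$ equals the excess of the revealed symbols, minus the excess of all emitted symbols, plus the excess of the symbols emitted in idle slots. These three vectors have norms at most $\delta$, $q$, and $2I$. Their sum has norm at most $7q^2\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{cl:tick}]
Suppose that a strand of level $j$ stays active for a whole tick. The tick contains at least $g_j/(qJ)-2$ complete periods in which rule (ii) refers to level $j$. The strand advances in each of these periods that has no idle slot.

Since $\rho_jw_j\ge B^{12}$, we have $\sqrt{g_j}\ge B^3$. By Claim~\ref{cl:idle}, the tick has at most $3q^2B\sqrt{g_j}\le3q^2g_j/B^2$ idle slots. Using $J\le B$, the number of advances of the strand is at least
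$$\frac{g_j}{qB}-2-\frac{3q^2g_j}{B^2}>\frac{g_j}{B^2}=G_j.$$
By (G2), it has reached the required marker, which is a contradiction.

An interval of $\tau\le g_j$ slots meets at most two ticks. In each of them, at most one strand of level $j$ moves, and within the interval it moves by some $m\le\tau$ positions. If it starts after $n$ synthesized symbols, the excess of its window changes by
$$S(x_{n+w_j+1},\ldots,x_{n+w_j+m})-S(x_{n+1},\ldots,x_{n+m}).$$
By (G1), this vector has norm at most $2B\sqrt\tau$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:correct}]
Write $M=M_-$. Constants in this proof depend only on $q$ and $\varepsilon$. Since $M<w$, we have $w\varphi(-M/w)=\ln k$. Thus~\eqref{eq:phi} gives
\begin{equation}\label{eq:Msq}
w\ln k\le M^2\le q^2w\ln k,
\end{equation}
and in particular $w>M>\ln k$. Set
$$a=\varepsilon M/q,\qquad b=\lfloor\varepsilon^2w/(4q^2)\rfloor.$$
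For large $k$, we have $b\ge\varepsilon^2w/(8q^2)$.

Divide the indices $n\ge0$ into blocks of $b$ consecutive indices. The first index $m_0$ of a block is an \emph{anchor}. After the anchor $m_i$, the next anchor $m_{i+1}$ is the first later index $n$ in the block with $\|S_n-S_{m_i}\|_\infty>a$, if there is one. Let $N$ be the number of anchors after $m_0$. Call the block \emph{low} if $S_{m_0}(c)<-(1+\varepsilon)M/q$ for some $c$. For an index $n$ whose latest anchor is $m_i\le n$, define
$$U_n=\begin{cases}0, & \text{if }i=0\text{ and the block is not low},\\ -S_{m_i}, & \text{otherwise}.\end{cases}$$
This vector is determined by $x_1,\ldots,x_{n+w}$. Since $\|S_n-S_{m_i}\|_\infty\le a$, inequality~\eqref{eq:floor} holds in both cases.

We next show that $U$ vanishes on most blocks. If $(1+\varepsilon)M>w$, no block is low. Otherwise, convexity gives $w\varphi(-(1+\varepsilon)M/w)\ge(1+\varepsilon)\ln k$. By the Chernoff bound, a block is low with probability at most $qk^{-1-\varepsilon}$.

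Within a block, the increments $S_{n+1}-S_n=e_{x_{n+w+1}}-e_{x_{n+1}}$ involve disjoint pairs of symbols, because $b\le w$. They are therefore i.i.d., centered, and have coordinates in $[-1,1]$. By~\eqref{eq:Msq}, $a^2/(2b)\ge2\ln k$. Apply Hoeffding's maximal inequality after each anchor, using the strong Markov property of the walk $S_n-S_{m_0}$. This gives
\begin{equation}\label{eq:anchors}
\Pr(N\ge i)\le(2qk^{-2})^i.
\end{equation}
Let $\mathcal{B}$ be the event that the block is low or $N\ge1$. Then $\Pr(\mathcal{B})\le3qk^{-1-\varepsilon}$, and $U$ vanishes on the block outside $\mathcal{B}$.

Let $W$ be the total variation of $U$ in the block, measured in $\|\cdot\|_\infty$, including a jump from $0$ before its first index and a jump to $0$ after its last. The values of $S$ at consecutive anchors differ by at most $a+1$. Hence
$$W\le2\big(\|S_{m_0}\|_\infty+N(a+1)\big)\mathbf{1}_{\mathcal{B}}.$$
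Let $s=2+2/\varepsilon$. By Hoeffding's inequality and~\eqref{eq:anchors}, the expression in parentheses has $L^s$-norm $O(\sqrt w+a)=O(M)$. Since $(1+\varepsilon)(1-1/s)=1+\varepsilon/2$, H\"older's inequality yields
$$\E[W]=O(M)\Pr(\mathcal{B})^{1-1/s}=O(Mk^{-1-\varepsilon/2}).$$

The indices $0,\ldots,L$ meet at most $L/b+1$ blocks, and $\|\cdot\|_2\le\sqrt q\,\|\cdot\|_\infty$. The left side of~\eqref{eq:variation} is therefore $O(Mk^{-1-\varepsilon/2}/w)$. By~\eqref{eq:Msq}, $M/w\le q^2(\ln k)/M$, which completes the proof.
\end{IEEEproof}

\end{document}
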